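# Model-Free Event-Triggered Containment of SIS Spreading Processes with a Number of Updates per Node Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times a region must change its mitigation policy to contain a deterministic susceptible-infected-susceptible (SIS) epidemic on an unknown, strongly connected network. We propose an event-triggered controller in which each node uses only its own measurements. It needs no communication and no model of the network, and it tolerates asynchronous decisions, delays with a known bound, and sufficiently small measurement errors. Suppose that the disease is endemic and the actuators have sufficient capacity. Then every node eventually stays below its prescribed cap, and keeps intervening only if it ends within a relative margin $O(\epsilon)$ of that cap. Each node makes $O(\log(1/\epsilon))$ updates over the *whole infinite horizon*. The constant depends on uniform bounds on the local data, including the initial and endemic infection levels, but not on the number of nodes. If the network changes $K$ times and remains uniformly endemic, the bound is multiplied by $K+1$. On a fixed, undisturbed network with reciprocal contacts, a common cap and a common type of intervention, the final effort per capita is within $O(\epsilon)$ of the least long-run effort of any controller that meets the cap.

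## 1. Introduction

Most methods for controlling epidemics on networks start from a model of the network. Examples are static resource allocation [1] and, for related compartmental models, recent barrier-function and predictive designs [2, 3]. In practice, the infection rates between regions are poorly known, reports arrive late, and every change of policy is costly.

Decentralized feedback removes some of the dependence on a model. Static feedback on the recovery rates lowers the endemic level [4]. Wang et al. [5] keep each node below a cap by adjusting its contacts continuously from exact measurements, and leave noisy data and time-varying graphs open. Walsh et al. [6] eliminate the disease from an unknown network with adaptive gains, which vary continuously and can only tighten. Among their open directions are piecewise constant updates and laws that can relax an intervention.

Hashimoto, Onoue, Ogura and Ushio [7] addressed the cost of policy changes through event-triggered control. In their scheme, a node resamples a linear feedback when its infected fraction has moved by a threshold. They give a sufficient condition for eventual containment and compute the gains by geometric programs that use all the infection rates. They show that inter-event times are positive, but give no bound on the total number of updates. Their list of future work includes guaranteed dwell times, input constraints, delays, uncertain parameters and temporal networks.

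This leaves open the question that motivates event-triggering: how few policy changes suffice for containment? The difficulty is that an update at one node disturbs the others, which may respond in turn. Such a cascade could grow with the network or never end. This paper makes two contributions.

(i) We give a controller with an explicit local tuning rule. Under endemicity, sufficient capacity and uniform local bounds (Assumption 1), and for small enough errors, every node makes at most $C(K+1)\log(1/\epsilon)$ updates in total. Here $\epsilon$ is the accuracy, $K$ is the number of changes of the network, and $C$ does not depend on the network size. The total time spent above the cap obeys the same bound; see Section 4.

(ii) We show that, on a fixed undisturbed network, the final effort is nearly optimal among all controllers that meet the caps, including centralized ones that know the model and update continuously. In general this holds for a certain positive weighting of the nodes. For reciprocal contacts with a common cap and a common type of intervention, it holds for the total effort; see Section 5.

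Several ingredients come from earlier work. Dead zones that stop adaptation are classical [8, 9]. Event-based PI control has been studied for single first-order loops, including triggering on the control signal [10] and the exclusion of limit cycles [11]. Continuous integral control has been applied to a single SIS population [12] and, with an optimality property, to capacity-limited networks [13]. Our Lyapunov function is a dead-zone version of the one in [14], in the spirit of general relative entropy [15]. Its localizing weights follow a device from infinite particle systems [16].

The new step is a dissipation estimate that survives delay, hysteresis and measurement error, and that can be localized at any node. It bounds the total variation of that node's controller state independently of the size of the network.

Section 2 states the problem and Section 3 defines the controller. Sections 4 and 5 prove the two results. Section 6 discusses their limits, and Section 7 concludes.

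*(Notation and convention):* We write $v^\pm=\max\{\pm v,0\}$. Vector inequalities are componentwise. $\operatorname{Var}(w;J)$ is the total variation of $w$ on the interval $J$. Differential relations hold almost everywhere.

## 2. System description and control objective

### 2.1. Deterministic SIS model

Consider $n\ge2$ subpopulations, and let $x_i$ be the infected fraction of node $i$. Let $\delta_i>0$ be its baseline recovery rate and $\beta_{ji}\ge0$ the infection rate from $j$ to $i$. The graph of positive rates is strongly connected. Put
$$
f_i(x)=\sum_j\beta_{ji}x_j,\qquad F_i(x)=-\delta_ix_i+(1-x_i)f_i(x).
$$
The rates $\beta_{ji}$ are piecewise constant in time and change at $K<\infty$ unknown instants. A fixed network has $K=0$.

Node $i$ chooses an effort $u_i(t)\in[0,\bar u_i]$. A fixed share $\alpha_i\in[0,1]$ goes to local distancing and the rest to treatment. Thus the recovery rate becomes $\delta_i+(1-\alpha_i)u_i$ and the internal infection rate becomes $\beta_{ii}-\alpha_iu_i$, where $\alpha_i\bar u_i\le\beta_{ii}$. The dynamics are
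$$
\dot x_i=F_i(x)-u_i(1-\alpha_ix_i)x_i+\omega_i(t)x_i, \tag{1}
$$
where $\omega_i$ is an unmodeled fluctuation of the growth rate.

### 2.2. Control objective

Each node has a cap $d_i\in(0,1)$, and all nodes share a tolerance $\epsilon\in(0,1/5]$. Define the set-points $z_i=d_i/(1+2\epsilon)$. Node $i$ observes only a signal $\hat x_i(t)\in[0,1]$. The signals $\hat x_i$ and $\omega_i$ are measurable and otherwise arbitrary, subject to
$$
|\hat x_i-x_i|\le\eta z_i,\qquad|\omega_i|\le\eta. \tag{2}
$$

We require that each $u_i$ reach a final value $u_i^\infty$ after finitely many updates, and that
$$
\limsup_{t\to\infty}x_i(t)<d_i,\qquad
u_i^\infty>0\ \Longrightarrow\ \liminf_{t\to\infty}x_i(t)\ge(1-4\epsilon)d_i. \tag{3}
$$
With suitable caps, the first condition implies the group objectives of [7] with positive thresholds. The second forbids needless intervention. Without it, applying the maximal effort forever would be a solution.

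The analysis uses a reference state, which the controller does not know. For a given network, $F_i$ is nondecreasing in $x_j$ for $j\ne i$. Hence the compact set $\{0\le x\le z:F(x)\ge0\}$ is closed under componentwise maxima, and has a greatest element $x^*$. Assumption 1 below ensures that all $x_i^*$ are positive. Define
$$
u_i^*=\frac{F_i(x^*)}{(1-\alpha_ix_i^*)x_i^*}\ge0. \tag{4}
$$
If $x_i^*<z_i$, then $u_i^*=0$, since otherwise $x_i^*$ could be increased.

## 3. Event-triggered control

Define the dead-zone function
$$
\phi_\epsilon(r)=(r-1-\epsilon)^+-(1-\epsilon-r)^+ .
$$
Node $i$ keeps a scalar $w_i\in[0,\bar u_i]$, with $w_i(t)=0$ for $t\le0$, governed by
$$
\dot w_i=\gamma_i\,\mu_i\,\phi_\epsilon(\hat x_i/z_i),\qquad\mu_i=1-\alpha_i\hat x_i. \tag{5}
$$
The derivative is set to zero whenever it would take $w_i$ out of $[0,\bar u_i]$.

The node reviews its policy at times $0=t_0^i<t_1^i<\cdots$. At time $t_k^i$ it has a delayed report $w_i(\sigma_k^i)$, where $\sigma_k^i$ is nondecreasing in $k$ and
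$$
t_{k+1}^i-t_k^i\ge T,\qquad t_{k+1}^i-\tau\le\sigma_k^i\le t_k^i. \tag{6}
$$
Thus $T>0$ is a dwell time, and $\tau\ge T$ bounds the delay plus the review interval. The schedules of different nodes are unrelated.

Initially $u_i=0$. At a review, the input is kept if
$$
0\le w_i(\sigma_k^i)-u_i\le2h_i. \tag{7}
$$
Otherwise it is *updated* to $(w_i(\sigma_k^i)-h_i)^+$. It is constant between reviews. The gains are chosen so that
$$
0<\gamma_i\le\frac{\delta_iz_i^2}{8\tau},\qquad0<h_i\le\frac{\epsilon\,\delta_iz_i}{16}. \tag{8}
$$
No infection rate appears in (8), and a lower bound on $\delta_i$ suffices to satisfy it.

**Proposition 1.** *The controller has the following properties.*

*(a) For each $t\ge0$ there is $\sigma\in[t-\tau,t]$ with $w_i(\sigma)-2h_i\le u_i(t)\le w_i(\sigma)$. In particular, $u_i(t)\in[0,\bar u_i]$.*

*(b) Node $i$ makes at most $1+\operatorname{Var}(w_i;[t'-\tau,t''])/h_i$ updates in $[t',t'']$.*

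*Proof.* Condition (7) holds just after every review, so (a) follows from (6). After an update based on a report $v$, condition (7) holds for every nonnegative report in $[v-h_i,v+h_i]$. The reports used at consecutive updates therefore differ by more than $h_i$, which gives (b). ∎

## 4. Stability analysis and number of updates

We collect the bounds on the data in a single number $L\ge2$, which the controller need not know.

**Assumption 1.** The following hold for every node and for each of the $K+1$ networks.

(a) The numbers $\delta_i$, $\gamma_i$, $h_i/\epsilon$, $T$, $x_i(0)$ and $1-x_i(0)$ are at least $1/L$. The numbers $\delta_i$, $\bar u_i$, $\tau$ and $\sum_j\beta_{ji}$ are at most $L$.

(b) *(Endemicity.)* There is a vector $\underline x$, common to all the networks, with $1/L\le\underline x_i\le z_i$ and $F(\underline x)\ge0$.

(c) *(Capacity.)* $u_i^*\le\bar u_i$.

**Theorem 1.** *For every $L\ge2$ there is a constant $C$, depending only on $L$, with the following property. Consider (1), (2) with the controller (5)–(8). Suppose that Assumption 1 holds and $\eta\le\epsilon/C$. Then, for every node $i$:*

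*(i) the number of updates on $[0,\infty)$ is at most $C(K+1)\log(1/\epsilon)$;*

*(ii) the total time during which $x_i(t)>d_i$ is at most $C(K+1)\log(1/\epsilon)$;*

*(iii) the objective (3) is achieved.*

The bounds hold at each node separately. The updates stop even if the measurement errors persist forever. The controller is never switched off, so it responds again if the network changes.

**Remark 1.** Take any fixed network with reproduction number $\mathcal R_0>1$, where $\mathcal R_0$ is the spectral radius of $[\beta_{ji}/\delta_i]_{i,j}$, and any $x(0)\in(0,1)^n$. Then (a) and (b) hold for large $L$, with $\underline x$ a small multiple of the Perron vector. With equality in (8), $L$ can be chosen independently of $\epsilon$. Condition (c) holds if $F_i(z)\le\bar u_i(1-\alpha_iz_i)z_i$, that is, if each node can hold its set-point when the others are at theirs. The one tuning rule (8) therefore covers every fixed endemic network with sufficient capacity.

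### 4.1. Auxiliary estimates

From now on, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line. We assume $\eta\le\epsilon/4$, and we reduce the admissible ratio $\eta/\epsilon$ finitely many times, each time in a way that depends only on $L$.

**Lemma 1.** *We have $c\le x_i(t)\le1-c$ for all $i$ and $t\ge0$.*

The proof is in Appendix A. In particular, $c\le\mu_i\le1$.

The analysis uses a slightly wider dead zone than the controller. Put
$$
\bar\epsilon=\epsilon+\eta,\qquad\phi=\phi_{\bar\epsilon},\qquad\psi(r)=\frac{\phi(r)}r,\qquad\Psi(r)=\int_1^r\psi .
$$
The function $\psi$ is nondecreasing, so $\Psi$ is convex and $0\le\Psi\le\psi\phi$. If $r$ is outside $[1-\bar\epsilon,1+\bar\epsilon]$ and $r_0$ is the nearest endpoint, then
$$
\phi(r)=r-r_0,\qquad\phi(r)-\Psi(r)=r_0\log(r/r_0). \tag{9}
$$

**Lemma 2.** *Let $x,x^*\in(0,1)$ be scalars, $r=x/x^*$ and $g=(1-x)/(1-x^*)$. For every $v>0$,*
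$$
\psi(r)(gv-r)\le\Psi(v)-\Psi(r)-\frac{|x-x^*|\,|\phi(r)|}{\max\{1,r\}}.
$$

*Proof.* The case $\phi(r)=0$ is immediate. If $\phi(r)>0$, then $0<g<1$, and convexity gives
$$
\psi(r)(gv-r)=g\psi(r)(v-r)-(1-g)\phi(r)\le\Psi(v)-\Psi(r)-(1-g)\big(\phi(r)-\Psi(r)\big).
$$
Here $1-g\ge x-x^*$, and $\phi(r)-\Psi(r)\ge1-r_0/r=\phi(r)/r$ by (9).

If $\phi(r)<0$, then $g>1$. Define $r'<r$ by $\psi(r')=g\psi(r)$, so that $r/r'=1+(g-1)(1-r/r_0)$. Convexity at $r'$ gives $\psi(r')v\le\Psi(v)+\phi(r')-\Psi(r')$. By (9),
$$
\psi(r)(gv-r)\le\Psi(v)-\Psi(r)-r_0\log(r/r').
$$
Concavity of the logarithm gives $r_0\log(r/r')\ge(r_0-r)\log g\ge|\phi(r)|(x^*-x)$. ∎

Now fix a bounded interval $[A,B]$ in whose interior the network does not change. Let $(x^*,u^*)$ be its reference state, so that $\underline x\le x^*\le z$. Define
$$
r_i=\frac{x_i}{x_i^*},\quad e_i=r_i-1,\quad g_i=\frac{1-x_i}{1-x_i^*},\quad a_i=w_i-u_i^*,\quad\zeta_i=1-\frac{x_i^*}{z_i},
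$$
$$
p_i=\phi(r_i),\quad s_i=\phi(x_i/z_i),\quad\hat s_i=\phi_\epsilon(\hat x_i/z_i),\quad m_i=\hat s_i-s_i,\quad\Psi_i=\Psi(r_i).
$$
By Lemma 1, $r_i$ and $g_i$ lie in $[c,C]$. We always have $s_i\le p_i$. If $\zeta_i=0$, then $s_i=p_i$. If $\zeta_i>0$, then $u_i^*=0$ and $a_i=w_i\ge0$. From (2),
$$
\begin{gathered}
|m_i|\le2\eta,\qquad\hat s_i^\pm=s_i^\pm+m_i^\pm,\\
m_i>0\Rightarrow x_i>(1+\epsilon-\eta)z_i,\qquad m_i<0\Rightarrow x_i<(1-\epsilon+\eta)z_i.
\end{gathered}\tag{10}
$$
Since $u_i^*\in[0,\bar u_i]$, the law (5) gives
$$
a_i\dot w_i\le\gamma_i\mu_ia_i\hat s_i,\qquad
\operatorname{Var}(w_i;[t',t''])\le2\gamma_i\int_{t'}^{t''}\hat s_i^++|a_i(t')|+|a_i(t'')|. \tag{11}
$$

Let $\delta_i^*\in[\delta_i,2L]$ and $\beta_{ji}^*\ge0$ be the recovery and infection rates under the input $u^*$. By (4), the matrix
$$
P_{ij}=\frac{(1-x_i^*)\beta_{ji}^*x_j^*}{\delta_i^*x_i^*}
$$
is row stochastic. Equation (1) becomes
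$$
\dot r_i=\xi_i-\mu_i(u_i-u_i^*)r_i,\qquad
\big|\xi_i-\delta_i^*\big(g_i(Pr)_i-r_i\big)\big|\le C\eta. \tag{12}
$$
The error $C\eta$ accounts for $\omega_i$ and for the difference between $\mu_i$ and $1-\alpha_ix_i$.

We measure dissipation by
$$
D_i=\frac{\delta_i|x_i-x_i^*|\,|p_i|}{\max\{1,r_i\}},\qquad Z_i=D_i+\epsilon m_i^+ .
$$
Since $|e_i|=|p_i|+\bar\epsilon$ whenever $p_i\ne0$,
$$
\Psi_i+p_i^2+\epsilon|p_i|\le CD_i,\qquad\epsilon\hat s_i^+\le CZ_i,\qquad|e_i|\le|p_i|+2\epsilon. \tag{13}
$$
For $t\in[A+4\tau,B]$, set
$$
Q_i(t)=\Big(\epsilon^2+\int_{t-4\tau}^t\big(Z_i+(PZ)_i\big)\Big)^{1/2}.
$$
The next lemma says that small recent dissipation forces both the infection level and the controller state to be near their reference values.

**Lemma 3.** *For $t\in[A+4\tau,B]$,*
$$
|e_i(t)|+\max_{[t-2\tau,t]}|a_i|\le CQ_i(t),\qquad
\zeta_i\Big(w_i(t-\tau)+\int_{t-\tau}^t\hat s_i^+\Big)\le CQ_i(t)^2.
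$$

The main estimate is the following.

**Lemma 4.** *Let $A+4\tau\le t_0\le t_1\le B$ and $R_i=\epsilon^2+\int_{t_0-4\tau}^{t_1}(Z_i+(PZ)_i)$. Then*
$$
c\int_{t_0}^{t_1}Z_i\le\int_{t_0}^{t_1}\big((P\Psi)_i-\Psi_i\big)+CQ_i(t_0)^2+C\frac\eta\epsilon R_i. \tag{14}
$$

Lemmas 3 and 4 are proved in Appendices B and C.

### 4.2. Proof of Theorem 1

*Localization.* Fix a node $i$ and $\theta\in(0,1/2]$. Let $\pi$ be the $i$th row of
$$
\theta\sum_{k\ge0}(1-\theta)^kP^k,
$$
and write $\langle v\rangle=\sum_j\pi_jv_j$. Then $\pi$ is a probability vector, $\pi_i\ge\theta$ and $(1-\theta)\pi P\le\pi$. Hence, for $v\ge0$,
$$
v_i\le\langle v\rangle/\theta,\qquad\langle Pv\rangle\le(1+2\theta)\langle v\rangle. \tag{15}
$$
Average (14) over the nodes with weights $\pi$, taking $t_0=t$ and $t_1=B$. By (13) and (15),
$$
c\int_t^B\langle Z\rangle\le C\Big(\theta+\frac\eta\epsilon\Big)\int_t^B\langle Z\rangle+C\Big(\epsilon^2+\int_{t-4\tau}^t\langle Z\rangle\Big),
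$$
with constants independent of $\theta$. Fix $\theta$, and bound $\eta/\epsilon$, so that the first term on the right is at most half of the left side. These choices depend only on $L$.

*Decay.* Put $G(t)=\int_t^B\langle Z\rangle$. We have shown that
$$
G(t)\le C_0\big(\epsilon^2+G(t-4\tau)-G(t)\big),\qquad t\in[A+4\tau,B].
$$
Since $Z_j\le C$ for all $j$, this gives $G(A+4\tau)\le C$. It also gives
$$
G(t)\le\frac{C_0}{1+C_0}\big(G(t-4\tau)+\epsilon^2\big).
$$
By iteration, there is $A'=A+C\log(1/\epsilon)$ such that $G(A')\le C\epsilon^2$ whenever $B\ge A'+5\tau$.

*Counting.* The interval $[A,A'+5\tau]$ has length at most $C\log(1/\epsilon)$. By the dwell time, it contains at most $C\log(1/\epsilon)$ updates of node $i$. Suppose that $B>A'+5\tau$. By (15),
$$
\int_{A'}^BZ_i\le C\epsilon^2,\qquad Q_i(t)\le C\epsilon\quad\text{for }t\in[A'+4\tau,B]. \tag{16}
$$
Then (11), (13) and Lemma 3 give
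$$
\operatorname{Var}(w_i;[A'+4\tau,B])\le C\epsilon .
$$
As $h_i\ge\epsilon/L$, Proposition 1(b) allows at most $C$ updates in $[A'+5\tau,B]$.

Moreover, $x_i>d_i$ implies $p_i\ge3\epsilon/4$, and hence $Z_i\ge c\epsilon^2$. By (16), this occurs for a total time of at most $C$ in $[A',B]$.

None of these bounds depends on $B$. Summing over the $K+1$ networks, with $B\to\infty$ for the last, proves (i) and (ii).

*The limit.* For the last network, $p_i$ is Lipschitz in time and square integrable, so $p_i\to0$. Thus $\limsup x_i\le(1+\bar\epsilon)z_i<d_i$.

The function $w_i$ has finite variation, so it converges. If $u_i^\infty>0$, its limit is positive by Proposition 1(a). Then eventually $(\dot w_i)^-=\gamma_i\mu_i\hat s_i^-\ge cs_i^-$. Hence $s_i^-$ is integrable, and it tends to zero because it is Lipschitz. Therefore $\liminf x_i\ge(1-\bar\epsilon)z_i\ge(1-4\epsilon)d_i$, which proves (iii). ∎

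## 5. Optimality of the control effort

A central planner could overtreat some nodes to protect others, or alternate between strict and lax periods. We now bound what such strategies can save. A network with population sizes $N_i>0$ is *reciprocal* if $N_i\beta_{ji}=N_j\beta_{ij}$ for all $i,j$. Every undirected network is reciprocal with $N_i=1$.

**Theorem 2.** *In the setting of Theorem 1, let $K=0$ and $\omega=0$. There are weights $\lambda_i>0$ with the following property. Let $\tilde u\ge0$ be any bounded measurable input whose trajectory $\tilde x$ under (1), started in $(0,1)^n$, satisfies $\limsup_{t\to\infty}\tilde x_i(t)\le d_i$ for all $i$. Then*
$$
\liminf_{t\to\infty}\frac1t\int_0^t\sum_i\lambda_i\tilde u_i\ \ge\ \sum_i\lambda_i\big(u_i^\infty-C\epsilon\big), \tag{17}
$$
*where $C$ depends only on $L$. If the network is reciprocal, and $d_i$ and $\alpha_i$ do not depend on $i$, then (17) holds with $\lambda_i=N_i$.*

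In particular, no controller that meets the caps saves more than $C\epsilon$ at every node. The averaging step in the proof is of Friedland–Karlin type [17]. A static counterpart at the epidemic threshold is the optimality of degree-proportional curing [18].

*Proof.* Every trajectory of a strongly connected SIS model with constant rates converges to an equilibrium [19]. Hence the closed-loop state converges to some $x^\infty\in[c,1-c]^n$, which is an equilibrium of (1) under $u^\infty$.

*Step 1: the competing trajectory is not much larger than $x^\infty$.* Let $\bar x_i=\limsup\tilde x_i$. Scalar comparison in $\dot{\tilde x}_i\le F_i(\tilde x)$ gives
$$
\bar x_i\le\frac{f_i(\bar x)}{\delta_i+f_i(\bar x)}.
$$
Thus $F(\bar x)\ge0$ and $\bar x_i\le1-c$.

Let $\rho=\max_j\bar x_j/x_j^\infty$ be attained at $i$, and suppose that $\rho>1/(1-4\epsilon)$. Then $x_i^\infty<(1-4\epsilon)d_i$, so (3) gives $u_i^\infty=0$ and $F_i(x^\infty)=0$. This leads to the contradiction
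$$
0\le F_i(\bar x)\le\rho\big(-\delta_ix_i^\infty+(1-\bar x_i)f_i(x^\infty)\big)<\rho F_i(x^\infty)=0 .
$$
Therefore $\bar x_i\le x_i^\infty+4\epsilon$ for all $i$.

*Step 2: averaging.* Define
$$
\chi_i(v)=\frac{1-v}{1-\alpha_iv},\qquad H_i(v)=\log\frac v{1-\alpha_iv},\qquad
M_{ij}=\chi_i(x_i^\infty)\frac{\beta_{ji}x_j^\infty}{x_i^\infty}.
$$
The equilibrium equation reads $\sum_jM_{ij}=u_i^\infty+\delta_i/(1-\alpha_ix_i^\infty)\le C$. Equation (1) gives
$$
\tilde u_i+\frac d{dt}H_i(\tilde x_i)=\chi_i(\tilde x_i)\frac{f_i(\tilde x)}{\tilde x_i}-\frac{\delta_i}{1-\alpha_i\tilde x_i}.
$$
On $[0,1-c]$, both $\log\chi_i(v)$ and $-\delta_i/(1-\alpha_iv)$ are nonincreasing and $C$-Lipschitz. Put $q_i=\log(\tilde x_i/x_i^\infty)$. By Step 1, for all large $t$,
$$
\tilde u_i+\frac d{dt}H_i(\tilde x_i)\ge e^{-C\epsilon}\sum_jM_{ij}e^{q_j-q_i}-\frac{\delta_i}{1-\alpha_ix_i^\infty}-C\epsilon. \tag{18}
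$$
Since $M$ is irreducible, there are $\lambda_i>0$ with $\sum_j\lambda_iM_{ij}=\sum_j\lambda_jM_{ji}$ for all $i$. For such weights,
$$
\sum_{i,j}\lambda_iM_{ij}e^{q_j-q_i}\ge\sum_{i,j}\lambda_iM_{ij}(1+q_j-q_i)=\sum_{i,j}\lambda_iM_{ij}.
$$
Multiply (18) by $\lambda_i$, sum over $i$, and average over time. Each $H_i(\tilde x_i(t))$ is eventually bounded above, so (17) follows.

*Step 3: reciprocal networks.* Here $\chi_i=\chi$, and $\Gamma(v)=v^2/\chi(v)$ is increasing. Take
$$
\lambda_i=N_i\,\frac{\Gamma(x_i^\infty)}{\Gamma(\max_jx_j^\infty)}\le N_i .
$$
Then $\lambda_iM_{ij}$ is a constant multiple of $N_i\beta_{ji}x_i^\infty x_j^\infty$, which is symmetric in $i$ and $j$. So Step 2 applies to these weights.

If $u_i^\infty>0$, then $\max_jx_j^\infty-x_i^\infty\le4\epsilon$ by (3), and hence $\lambda_i\ge e^{-C\epsilon}N_i$. Consequently,
$$
\sum_i\lambda_iu_i^\infty\ge\sum_iN_i(u_i^\infty-C\epsilon),\qquad\sum_iN_i\tilde u_i\ge\sum_i\lambda_i\tilde u_i .
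$$
Together with Step 2, these give (17) with the weights $N_i$. ∎

## 6. Some discussions on the results

### 6.1. On the logarithmic bounds

No controller can improve the dependence on $\epsilon$ in Theorem 1(ii). Take identical nodes with $\alpha_i=0$, $z_i=z$, $\sum_j\beta_{ji}=\beta$, $\bar u_i=u_i^*>0$ and $x_i(0)=v_0>z$, and let $\eta=0$. By comparison, under any admissible input, $x_i$ dominates the solution of $\dot v=\beta v(z-v)$ with $v(0)=v_0$. Hence $x_i(t)-z\ge(v_0-z)e^{-\beta t}$, and the cap is exceeded at least until time
$$
\frac1\beta\log\frac{v_0-z}{2\epsilon z}.
$$
We do not claim a matching lower bound on the number of updates.

### 6.2. On sampling and conservativeness

Continuous monitoring is not required. Since $|\dot x_i|\le4L$ and $z_i\ge1/L$, exact samples held for a period of at most $\eta/(4L^2)$ satisfy (2). This sampling period is of order $\epsilon$, whereas the dwell time and the delay need not be small.

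The constant $C$ is large, and we have not optimized it. The admissible error level depends on $L$, although the gains do not. The caps may be exceeded during transients, in contrast with [5]. Finally, traffic between nodes is not used as a feedback input, in contrast with [7]. Traffic regulations imposed from outside count as changes of the network.

## 7. Conclusions and future works

Under Assumption 1 and for small enough errors, a local event-triggered rule contains an SIS epidemic on an unknown network and then stops updating. The number of updates per node is logarithmic in the accuracy and independent of the network size. On fixed undisturbed networks, the final effort is nearly optimal in the sense of Theorem 2. The following questions remain.

- Is the order $\log(1/\epsilon)$ necessary for the number of updates of a decentralized model-free controller?
- Can feedback on the traffic between nodes be added with the same guarantee?
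- Do similar bounds hold for models with latency or immunity?

## Appendix A. Proof of Lemma 1

We may assume $\eta\le1/(4L^2)$. While $x\in(0,1)^n$,
$$
-3Lx_i\le\dot x_i\le-\frac{x_i}{2L}+L(1-x_i).
$$
Hence $x$ stays in $(0,1)^n$, and $x_i\le1-c$.

If $x_i\le z_i/4$, then $\hat x_i/z_i\le3/10$, so $\phi_\epsilon(\hat x_i/z_i)\le-1/2$ and $\mu_i\ge1/2$. While this persists, $w_i$ decreases at rate at least $1/(4L)$ until it reaches zero. This takes time at most $4L^2$.

Put $S=4L^2+L+1$ and $\rho=e^{-3LS}/(4L)$. Suppose that there is a first time $t$ at which $x_i(t)=\rho\underline x_i$ for some $i$. The lower bound on $\dot x_i$ gives $x_i\le\underline x_i/(4L)$ on $[t-S,t]\cap[0,\infty)$. Since $x_i(0)\ge1/L$, we have $t>S$. It follows that $w_i=0$ on $[t-L-1,t]$. By Proposition 1(a), $u_i=0$ on $[t-1,t]$.

For each network, $F(\underline x)\ge0$ gives $f_i(\underline x)\ge\delta_i\underline x_i\ge L^{-2}$. Since $x(t)\ge\rho\underline x$, with equality in coordinate $i$,
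$$
F_i(x(t))\ge F_i(\rho\underline x)=\rho F_i(\underline x)+\rho(1-\rho)\underline x_if_i(\underline x)\ge\frac{x_i(t)}{2L^2}>\eta x_i(t).
$$
Thus $\dot x_i>0$ just before $t$, which contradicts the choice of $t$. Hence $x_i\ge\rho/L$ at all times. ∎

## Appendix B. Proof of Lemma 3

We drop the index $i$ and write $Q=Q_i(t)$. Note that $\tau,\gamma\in[c,C]$ and $h\le C\epsilon\le CQ$. By (12), $|\xi|\le C(|e|+P|e|+\eta)$. Hence (13) and the Cauchy–Schwarz inequality give
$$
\int_{t-4\tau}^t\big(|e|+|\xi|+\epsilon\big)\le CQ. \tag{B.1}
$$

*Bound on $a$.* Since $a(p-s)\ge0$, relations (10) and (11) give $a\dot a\le\gamma|a|(|e|+2\eta)$. Thus, for a constant $C_1$,
$$
|a(t'')|\le|a(t')|+C_1Q\qquad\text{for }t-4\tau\le t'\le t''\le t .
$$
Fix $t''\in[t-2\tau,t]$, and put $\Delta=|a(t'')|-C_1Q-2h$. If $\Delta\le0$, then $|a(t'')|\le CQ$.

Otherwise $|a|\ge\Delta+2h$ on $[t''-2\tau,t'']$, so $a$ has constant sign there. By Proposition 1(a), on $[t''-\tau,t'']$ the difference $u-u^*$ has that sign and has modulus at least $\Delta$. Let $\Theta$ be the symmetric tent function of height one on the latter interval. Integration by parts in (12) gives
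$$
c\Delta\le\Big|\int\Theta\mu(u-u^*)r\Big|=\Big|\int\big(\Theta\xi+\dot\Theta e\big)\Big|\le CQ .
$$
So $|a|\le CQ$ on $[t-2\tau,t]$.

*Bound on $e$.* By Proposition 1(a), $|u-u^*|\le CQ$ on $[t-\tau,t]$. Therefore
$$
|e(t)|\le\frac1\tau\int_{t-\tau}^t|e|+\int_{t-\tau}^t|\dot e|\le CQ .
$$

*Terms involving $\zeta$.* We may assume $\zeta>0$, so that $w=a$. If $\hat s>0$, then $x>z$, and hence $\zeta\le e$. Thus $\zeta\hat s^+\le(|p|+2\epsilon)^2$, and
$$
\zeta\int_{t-4\tau}^t\hat s^+\le CQ^2. \tag{B.2}
$$
If $w$ vanishes somewhere in $[t-2\tau,t-\tau]$, then $w(t-\tau)\le\gamma\int_{t-2\tau}^{t-\tau}\hat s^+$, and (B.2) completes the proof.

Otherwise, on that interval,
$$
\dot w\le\gamma\mu\hat s\le\gamma\mu(e-\zeta r+2\epsilon)\le C(|e|+\epsilon)-c\zeta .
$$
Integration gives $0\le w(t-\tau)\le w(t-2\tau)+CQ-c\zeta$. Hence $\zeta\le CQ$ and $\zeta w(t-\tau)\le CQ^2$. ∎

## Appendix C. Proof of Lemma 4

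We again drop the index $i$. Integrals without limits are over $[t_0,t_1]$, and $J=[t_0-\tau,t_1]$. The symbol $\mathcal E$ stands for any quantity bounded above by $CQ(t_0)^2+C\eta R/\epsilon$.

For $t\in[t_0,t_1]$ we have $Q(t)\le Q(t)^2/\epsilon\le R/\epsilon$. So (11), (13) and Lemma 3 give
$$
\int_J\big(|p|+\hat s^+\big)+\operatorname{Var}(w;J)\le CR/\epsilon. \tag{C.1}
$$
Any term on the left, multiplied by $C\eta$, is therefore of type $\mathcal E$. Proposition 1(a) gives
$$
(w-u)(t)\le2h+\gamma\int_{t-\tau}^t\hat s^+,\qquad(u-w)(t)\le\int_{t-\tau}^t(\dot w)^-. \tag{C.2}
$$

*Step 1: the Lyapunov function.* Let $V=\Psi(r)+a^2/(2\gamma)$. Apply Lemma 2 with $v=r_j$ and average with the weights $P_{ij}$. Using (11), (12) and $u^*(p-s)=0$, we obtain
$$
\dot V\le\delta^*(P\Psi-\Psi)-D+\mu(sw-pu)+\mu am+C\eta|p| .
$$
By Lemma 3, $V(t_0)\le CQ(t_0)^2$. Since $V(t_1)\ge0$,
$$
\int D\le\delta^*\int(P\Psi-\Psi)+\int\mu(sw-pu)+\int\mu am+\mathcal E. \tag{C.3}
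$$

*Step 2: delay and hysteresis.* This step needs explicit constants, because (8) does not involve $L$. Put $y=(1-\zeta)p^-$. We claim that
$$
D\ge\delta z^2\big((s^+)^2+\zeta s^++y^2\big),\qquad D\ge\tfrac12\epsilon\delta z\,s^+. \tag{C.4}
$$
If $s>0$, then $y=0$, and monotonicity of $\psi$ gives
$$
D=\delta(x-x^*)\psi(r)\ge\delta(x-x^*)\frac{zs}x .
$$
Both bounds follow from $x-x^*=z(s+\bar\epsilon+\zeta)$, $x\le1$ and $(x-x^*)/x\ge\epsilon/2$. If $p<0$, then $s^+=0$ and $D=\delta x^*(1-r)p^-\ge\delta z^2y^2$. In the remaining case the right sides vanish.

The same three cases, with $s\le p$ and $u,w\ge0$, show that
$$
\mu(sw-pu)\le s^+(w-u)^++p^-(u-w)^+. \tag{C.5}
$$

Let $\nu=\min\{s^-,(\dot w)^-/\gamma\}$. By (10), $(\dot w)^-\le\gamma(\nu+2\eta)$. Since $x/z=(1-\zeta)r$ and $p^-\le1$,
$$
\nu\le s^-\le y+\zeta,\qquad p^-\le y+\zeta .
$$
The first inequality gives $\nu^2\le\nu y+\zeta\nu$, and hence $\nu^2\le y^2+2\zeta\nu$. Thus, for any $t,t'\in J$,
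$$
p^-(t)\nu(t')\le\tfrac12y(t)^2+\tfrac12y(t')^2+2\zeta\nu(t').
$$
Also $s^+(t)s^+(t')\le\frac12s^+(t)^2+\frac12s^+(t')^2$. Insert (C.2) in (C.5), use these two bounds, and integrate. The terms containing $\eta$ are covered by (C.1), so
$$
\int\mu(sw-pu)\le2h\int s^++\gamma\tau\int_J\big((s^+)^2+y^2+2\zeta\nu\big)+\mathcal E .
$$
Because $w(t_1)\ge0$,
$$
\gamma\int_J\nu\le w(t_0-\tau)+\gamma\int_J\mu\hat s^+ .
$$
By Lemma 3 and (C.4), the contributions of $w(t_0-\tau)$ and of the interval $[t_0-\tau,t_0]$ are of type $\mathcal E$. On $[t_0,t_1]$ we use $\mu\hat s^+\le s^++\mu m^+$. The tuning (8) gives $2h\le\epsilon\delta z/8$ and $2\gamma\tau\le\delta z^2/4$. With (C.4), we conclude that
$$
\int\mu(sw-pu)\le\frac12\int D+\frac{\delta z\zeta}4\int\mu m^++\mathcal E. \tag{C.6}
$$

*Step 3: measurement errors.* Put $\kappa=\delta z(\epsilon+\zeta)/2$. We show that
$$
\int\mu(u-u^*+\kappa)^+m^+\le\mathcal E,\qquad\text{and, if }\zeta=0,\quad\int\mu(u^*-u)^+m^-\le\mathcal E. \tag{C.7}
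$$

For the first bound, let
$$
b=u-u^*+\kappa,\qquad U=\{t:x>(1+\epsilon-\eta)z\},\qquad\Lambda=\Big(\log\frac x{(1+\epsilon-\eta)z}\Big)^+ .
$$
On $U$, (13) gives
$$
Pr\le1+\bar\epsilon+P|p|\le r+2\eta+C\,PD/\epsilon,
$$
and we also have
$$
\delta^*(1-g)\ge\delta(x-x^*)\ge\kappa+\delta z\epsilon/4 .
$$
For small $\eta/\epsilon$, it follows that $\xi/r\le-\kappa+C\,PD/\epsilon$ on $U$. Since $\dot r/r=\xi/r-\mu(u-u^*)$, we obtain
$$
\mu\,b\,\mathbf 1_U\le-\dot\Lambda+C\,PD/\epsilon,\qquad0\le\Lambda\le C|e|. \tag{C.8}
$$

For the second bound, where $\zeta=0$, take instead
$$
b=u^*-u,\qquad U=\{t:r<1-\epsilon+\eta\},\qquad\Lambda=\Big(\log\frac{1-\epsilon+\eta}r\Big)^+ .
$$
On this set, $Pr\ge r-2\eta-C\,PD/\epsilon$ and $g-1\ge c\epsilon$. For small $\eta/\epsilon$ we get $\xi/r\ge-C\,PD/\epsilon$, so (C.8) holds again.

In either case, split $[t_0,t_1]$ at the updates of the node. On each piece, $b$ is constant. By Proposition 1(b) and (C.1), there are at most $CR/\epsilon^2$ pieces. Their left endpoints $t'$, apart from $t_0$, are at least $T$ apart. The windows $[t'-4\tau,t']$ therefore cover each instant at most $C$ times. By Lemma 3,
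$$
\sum_{t'}\Lambda(t')\le\frac C\epsilon\sum_{t'}Q(t')^2\le\frac{CR}\epsilon .
$$
Integrating (C.8) over the pieces with $b>0$ gives $\int\mu b^+\mathbf 1_U\le CR/\epsilon$. By (10), $m^+\le2\eta\mathbf 1_U$ in the first case and $m^-\le2\eta\mathbf 1_U$ in the second. This proves (C.7).

Now write
$$
am^+=(u-u^*+\kappa)m^+-\kappa m^++(w-u)m^+ .
$$
If $\zeta>0$, then $-am^-\le0$. If $\zeta=0$, write $-am^-=(u^*-u)m^-+(u-w)m^-$. Using (C.1), (C.2), (C.7) and $|m|\le2\eta$, we obtain
$$
\int\mu am\le(2h-\kappa)\int\mu m^++\mathcal E. \tag{C.9}
$$

*Step 4: conclusion.* By (8),
$$
\frac{\delta z\zeta}4+2h-\kappa\le-\frac38\delta z\epsilon .
$$
Substituting (C.6) and (C.9) in (C.3) therefore gives
$$
\frac12\int D+\frac38\delta z\epsilon\int\mu m^+\le\delta^*\int(P\Psi-\Psi)+\mathcal E .
$$
The left side is at least $c\int Z$. Division by $\delta^*\in[1/L,2L]$ yields (14). ∎
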